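# From feature-ranks to sums of features: an optimal bound for grouped nonlinear dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functions of several groups of variables in which every union of groups can be replaced by at most $r$ nonlinear features. The obvious examples are functions of $r$ sums $\sum_j g_j(x_j)$ over the groups. We prove a converse. Near every point of a dense open set, every smooth example is a function of $O(r\log(2n))$ such sums, where $n\le r$ bounds the number of features needed for a single group. The bound involves neither the number of groups nor the input dimension. We then construct polynomials showing that it is optimal, up to an absolute constant, for all $1\le n\le r$.

## 1 Introduction

Nonlinear dimension reduction approximates a function $u$ of many variables by a composition $f\circ g$, where the feature map $g$ has few components [2, 3]. Pasco and Nouy [1] study feature maps that act separately on groups of variables. They define the *feature-rank* $\mathrm{rankf}_\alpha(u)$ of a set of variables $\alpha$ as the smallest $r$ for which
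$$u(x)=f(g(x_\alpha),x_{\alpha^c}),\qquad g(x_\alpha)\in\mathbb R^r .$$
Here we require $g$ to be continuous, since otherwise one feature always suffices. They compare this notion with the ranks underlying Tucker and tree tensor formats, and find that several properties of those ranks are lost.

To use a grouped or hierarchical format, one must first decide which variables to merge. We ask **which functions make this decision irrelevant, by having small feature-rank for every choice**.

Let $x=(x_1,\dots,x_N)$, where each $x_j$ is a group of variables. Call a representation
$$u(x)=f\big(g_1(x_1)+\dots+g_N(x_N)\big),\qquad g_j(x_j)\in\mathbb R^m, \tag{1}$$
a *sum decomposition of size $m$*. It gives $m$ features for every union $\alpha$ of groups, namely $\sum_{j\in\alpha}g_j$. These features are nested along every dimension tree. The question is whether small feature-ranks force such a decomposition, and of what size. No addition appears in the hypothesis, and the features of different unions are not assumed to be related.

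The closest earlier results concern $r=1$. The separability theorems of Leontief [4], Debreu [5] and Gorman [6] show, under nondegeneracy assumptions, that a single sum suffices when there are at least three groups. For larger $r$, Abelson [7] gives a differential rank criterion for one fixed splitting of the variables. Functions computed on one fixed tree with scalar nodes are characterized in [8].

Sums also arise in the Darmois–Koopman–Pitman theorem on sufficient statistics [9], but there the log-likelihood is additive by assumption. For symmetric functions, (1) is the Deep Sets model [10], whose worst-case size grows with $N$ [11]. A related problem in linear algebra compares the rank of a matrix modulo its diagonal with the ranks of its off-diagonal blocks [12, Section 4]. We are not aware of a published answer to our question for $r\ge2$.

### 1.1 Contributions and outline

Consider smooth functions for which every union of groups has feature-rank at most $r$, and every single group has feature-rank at most $n\le r$. Let $m(r,n)$ be the smallest integer such that each of them has a sum decomposition of that size near every point of a dense open set. We prove that
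$$\boxed{\ \tfrac1{30}\,r\log_2(2n)\ \le\ m(r,n)\ \le\ 160\,r\log_2(2n)\ }\qquad(1\le n\le r).$$

The first contribution is the upper bound, Theorem 3.7. It holds for any number of groups, with no symmetry or nondegeneracy assumption. It is linear in $r$ for groups of bounded dimension.

The second contribution is the lower bound, Theorem 4.2. It shows that no linear bound holds for general groups, where the worst-case size is of order exactly $r\log r$. We also show that the restriction to a dense open set cannot be removed.

Section 2 restates the hypothesis in terms of gradients and proves two general lemmas. Section 3 constructs the sum decomposition, and Section 4 establishes its optimality. Section 5 lists some remaining questions.

## 2 Feature-ranks and gradient spaces

This section fixes the setting and collects the tools used in the construction.

### 2.1 Setting

A *box* is a nonempty product of open intervals. Let $D=\{1,\dots,N\}$, let $\mathcal X_j\subset\mathbb R^{d_j}$ be boxes, and let $u$ be $C^\infty$ on $\mathcal X=\prod_j\mathcal X_j$. We identify gradients with differentials. For $\alpha\subset D$, set
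$$W_\alpha(x_\alpha):=\operatorname{span}\{\nabla_\alpha u(x_\alpha,y):y\in\mathcal X_{\alpha^c}\},\qquad W_\emptyset:=\{0\}.$$
Taking limits of difference quotients gives
$$\nabla_\alpha\partial^\kappa u(x)\in W_\alpha(x_\alpha)\quad\text{for every multi-index $\kappa$ in the variables }x_{\alpha^c}. \tag{2}$$
Our assumption, for integers $1\le n\le r$, is that everywhere
$$\dim W_\alpha\le r\quad(\alpha\subset D),\qquad \dim W_{\{j\}}\le n\quad(j\in D). \tag{H}$$
It follows from the corresponding bounds on feature-ranks.

**Lemma 2.1.** *If $\mathrm{rankf}_\alpha(u)\le r$, then $\dim W_\alpha\le r$ everywhere.*

*Proof.* Otherwise there are $y_0,\dots,y_r$ such that $x_\alpha\mapsto(u(x_\alpha,y_i))_{i}$ has rank $r+1$ at some point. This map is injective on a small $(r+1)$-dimensional disc, and it factors through the feature map $g$. So $g$ injects the disc continuously into $\mathbb R^r$, which contradicts invariance of domain. ∎

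*Remark.* Let $Y=X_{\alpha^c}$ have full support, and assume the second moments are finite. Then $W_\alpha$ is the range of the matrix $M=\mathbb E_Y[\nabla_\alpha u\,\nabla_\alpha u^\top]$ of [1]. For input laws of full support, the first condition in (H) therefore says that the indicator $\varepsilon_r=\sum_{i>r}\mathbb E\lambda_i(M)$ of [1] vanishes for every $\alpha$.

To *shrink* means to replace the current box by a sub-box. This preserves (H), and we will do it finitely many times.

### 2.2 Derivatives involving few variables

The first lemma is a smooth version of the low-support argument used in polynomial identity testing [13, 14].

**Lemma 2.2.** *Let $F_\iota(a,y)\in\mathbb R^p$ be finitely many smooth maps on a box. After shrinking, there is a set $\mathcal O$ of pairs $(\iota,\mu)$, with $\mu$ a multi-index in $y$, such that:*

1. *at every $(a,y)$, the vectors $\partial^\mu F_\iota(a,y)$, $(\iota,\mu)\in\mathcal O$, form a basis of $\operatorname{span}\{F_\iota(a,y'):\iota,\ y'\}$;*
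2. *those with $\mu=0$ form a basis of $\operatorname{span}\{F_\iota(a,y):\iota\}$;*
3. *if $(\iota,\mu)\in\mathcal O$ and $\mu'\le\mu$ componentwise, then $(\iota,\mu')\in\mathcal O$.*

*In particular, each $\mu$ involves at most $\log_2p$ variables. The span in item 1 depends smoothly on $a$ and is unchanged by further shrinking.*

*Proof.* Order the pairs by $|\mu|$, then lexicographically in $\mu$, then by $\iota$. Examine those with $|\mu|\le p$ in this order. If $\partial^\mu F_\iota$ is somewhere independent of the vectors already selected, shrink so that this holds everywhere, and select it. Otherwise it is a combination of them with smooth coefficients. This gives item 2.

Differentiating such a combination expresses a derivative of a rejected vector through earlier vectors. So that derivative is rejected too, which gives item 3.

At most $p$ pairs are selected, so a selected pair has $|\mu|\le p-1$. Hence the first $y$-derivatives of the selected vectors lie in their span. By uniqueness for linear differential equations, this span does not depend on $y$, so it contains every $F_\iota(a,y')$. The reverse inclusion follows from difference quotients, which proves item 1.

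Finally, if $\mu$ involves $s$ variables, item 3 gives $2^s\le p$. ∎

### 2.3 A sampling lemma for ranks

The second lemma bounds ranks of matrices that depend on few groups.

**Lemma 2.3.** *Let $T$ be a finite set and $k\ge1$. For each $j\in T$, consider finitely many matrices $M_{j,\iota}$ of the same size, each with a label $\sigma_{j,\iota}\subset T\setminus\{j\}$ of cardinality at most $k$. Let $\rho_j$ be the largest rank in their span. Let $\rho_j(C)$ be the largest rank in the span of those whose label is disjoint from $C$. If $\sum_{j\in C}\rho_j(C)\le R$ for all $C\subset T$, then*
$$\sum_{j\in T}\rho_j\le e(k+1)R .$$

*Proof.* Fix $j$. Choose a minor of order $\rho_j$ of $\sum_\iota c_\iota M_{j,\iota}$ that is a nonzero polynomial in $c$. Choose a monomial $\prod_\iota c_\iota^{a_\iota}$ occurring in it, so that $\sum_\iota a_\iota=\rho_j$.

Write the matrix as $M'+M''$, where $M'$ collects the terms whose label is disjoint from $C$. Expand the minor by multilinearity in the columns. Every term with more than $\rho_j(C)$ columns from $M'$ vanishes. Therefore
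$$\rho_j(C)\ge\sum_{\iota:\ \sigma_{j,\iota}\cap C=\emptyset}a_\iota .$$
Now let $C$ contain each element independently with probability $p=1/(k+1)$. Since no label contains $j$,
$$\mathbb E\big[\mathbf 1_{j\in C}\,\rho_j(C)\big]\ge p(1-p)^k\rho_j\ge\frac{\rho_j}{e(k+1)} .$$
Summing over $j$ gives the result. ∎

## 3 Construction of a sum decomposition

Throughout this section we assume (H) and set
$$k:=3+\lfloor2\log_2n\rfloor\le3\log_2(2n).$$

We first describe the idea. For a random union $A$ of groups, $\nabla_ju$ is determined by $\nabla_Au$ up to a few directions, with coefficients that depend only on $(x_A,x_j)$. Freezing $x_A$ leaves coefficients that depend on $x_j$ alone, as (1) requires. However, it also loses all derivatives in $x_A$.

We therefore use $2k$ such unions. Each derivative that we need involves at most $k$ of them, and we treat those as erasures in a polynomial code. Sections 3.1 and 3.2 carry this out and produce one-forms on the individual groups. Sections 3.3 and 3.4 turn these forms into gradients.

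### 3.1 Partitioning the groups

Apply Lemma 2.2 to $\nabla_\alpha u$ for every $\alpha$. Each $W_\alpha$ then has constant dimension $r_\alpha$, has a basis of vectors of the form (2), and is unaffected by shrinking.

We may assume that $d_j\le n$. Indeed, freezing the other variables in the basis of $W_{\{j\}}$ gives $r_{\{j\}}\le n$ functions of $x_j$ whose differentials are a basis of $W_{\{j\}}$. Complete them to local coordinates on $\mathcal X_j$. The function $u$ does not depend on the added coordinates, so we discard them. This preserves (H), and sum decompositions pull back to the original variables. We repeat the normalization above in the new variables.

For $j\notin A$, define
$$\delta_j(A):=\dim\{v\in\mathbb R^{d_j}:(0,v)\in W_{A\cup\{j\}}\}.$$
After shrinking, these integers are constant. Subspaces supported on different groups are independent, so
$$\sum_{j\in C}\delta_j(C\setminus\{j\})\le r\qquad(C\subset D). \tag{3}$$

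The averaging in the next proof is that of the sampling lemma in [15].

**Lemma 3.1.** *There is a partition of $D$ into possibly empty sets $E,A_1,\dots,A_{4k}$ with the following properties. Writing $T'=\bigcup_{l\le2k}A_l$, $T=\bigcup_{l>2k}A_l$ and $D'=T\cup T'$,*
$$n|E|\le r,\qquad r_{D'\setminus Q}\le r_{D'}+n|Q|\quad(Q\subset D'), \tag{4}$$
$$\sum_{j\in T}\sum_{l\le2k}\delta_j(A_l)+\sum_{j\in T'}\sum_{l>2k}\delta_j(A_l)\le8k^2r. \tag{5}$$

*Proof.* Choose $E$ to maximize $r_{D\setminus E}-n|E|$. Comparison with $\emptyset$ and with $E\cup Q$ gives (4).

Assign the other groups independently and uniformly to the $4k$ classes. The variable $\delta_j(A_l\setminus\{j\})$ is independent of the class of $j$. For $l\le2k$, the event $j\in T$ is $2k$ times as likely as the event $j\in A_l$. By (3),
$$\mathbb E\sum_{j\in T}\delta_j(A_l)=2k\,\mathbb E\sum_{j\in A_l}\delta_j(A_l\setminus\{j\})\le2kr .$$
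The same bound holds for $T'$ and $l>2k$. Hence some assignment satisfies (5). ∎

We now treat $T$, using the classes $A_1,\dots,A_{2k}$. The set $T'$ will be treated in the same way, using the other classes.

**Lemma 3.2.** *After shrinking, $W_T$ has at every point a basis $(\nabla_T\partial^\kappa u)_{\kappa\in\mathcal K}$, where each $\kappa$ is a multi-index in $x_{T'\cup E}$ that involves at most $k$ groups of $T'$.*

*Proof.* Let $(\nabla_{D'}\partial^\nu u)_\nu$ be the basis of $W_{D'}$, with $\nu$ in the variables $x_E$. Apply Lemma 2.2 to $F_\nu=\nabla_T\partial^\nu u$, with $y=x_{T'}$. The resulting span is $W_T$, so we obtain a basis with $\kappa=\nu+\mu$.

Let $Q\subset T'$ be the set of groups involved in one such $\mu$, and put $s=|Q|$. Projecting $W_{D'}$ onto the coordinates of $D'\setminus Q$ gives a subspace $V\subset W_{D'\setminus Q}$ of dimension at least $r_{D'}-ns$.

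There are at least $2^s-1$ multi-indices $0\ne\mu'\le\mu$. By (2), the vectors $\nabla_{D'\setminus Q}\partial^{\nu+\mu'}u$ belong to $W_{D'\setminus Q}$. They are independent modulo $V$, because by items 2 and 3 of Lemma 2.2 their $T$-components are independent modulo the span of all the $F_\nu$. Thus
$$r_{D'\setminus Q}\ge r_{D'}-ns+2^s-1,$$
and (4) gives $2^s\le2ns+1$.

If $s>k$, then $s\ge4$ and $s>3+2\log_2n$. Hence $2^{s/2}\ge s$ and $2^{s/2}>2\sqrt2\,n$. This gives $2^s>2\sqrt2\,ns>2ns+1$, a contradiction. ∎

### 3.2 Encoding the gradients

Fix $y^0\in\mathcal X_{T'\cup E}$. Until the treatment of $T$ is complete, we shrink only $\mathcal X_T$. For $\kappa\in\mathcal K$, put
$$\phi_\kappa(x_T):=\partial^\kappa u(x_T,y^0),\qquad \beta_\kappa(t):=\prod_l(1-t/l),$$
where the product runs over those $l\le2k$ for which $\kappa$ involves a group of $A_l$. The $d\phi_\kappa$ span $W_T$. Each $\beta_\kappa$ has degree at most $k$ and satisfies $\beta_\kappa(0)=1$. Define
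$$\lambda_\kappa(x_T):=\big(\beta_\kappa(l)\,\nabla_{A_l}\partial^\kappa u(x_T,y^0)\big)_{l\le2k}\ \in\ \Lambda:=\bigoplus_{l\le2k}W_{A_l}(y^0_{A_l}).$$
Membership in $\Lambda$ follows from (2), since $\beta_\kappa(l)=0$ whenever $\kappa$ involves $A_l$. The space $\Lambda$ is fixed and has dimension at most $2kr$.

The entries of $\lambda_\kappa$ are multiples of derivatives of $u$ in variables outside $T$. So (2) also gives
$$\nabla_C(\eta\cdot\partial^\nu\lambda_\kappa)(x_T)\in W_C(x_C) \tag{6}$$
for every constant $\eta\in\Lambda$, every $C\subset T$, and every multi-index $\nu$ in $x_{T\setminus C}$.

For $j\in T$, let
$$\Gamma_j(x_j):=\operatorname{span}\{(\lambda_\kappa(x_T),\nabla_j\phi_\kappa(x_T)):\ \kappa\in\mathcal K,\ x_{T\setminus\{j\}}\}\subset\Lambda\times\mathbb R^{d_j}.$$
Let $\Lambda_j(x_j)$ be its projection onto $\Lambda$, and let $B_j(x_j):=\{v:(0,v)\in\Gamma_j(x_j)\}$. By Lemma 2.2 we may assume that these spaces are smooth in $x_j$, have constant dimension, and are unaffected by shrinking. The number $b_j:=\dim B_j$ counts the directions of $\nabla_j\phi_\kappa$ that $\lambda_\kappa$ fails to determine.

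The weights $\beta_\kappa(l)$ are those of Reed–Solomon gradient coding [16]. Counting zeros of a determinant, as we do next, is familiar from subspace designs [17].

**Lemma 3.3.** *For every $j\in T$, we have $k\,b_j\le\sum_{l\le2k}\delta_j(A_l)$.*

*Proof.* Fix $x_j$ and $v\in B_j(x_j)$. There are scalars $c_i$, indices $\kappa_i$, and points $x^i\in\mathcal X_T$ with $j$-th component $x_j$, such that
$$\sum_ic_i\lambda_{\kappa_i}(x^i)=0,\qquad \sum_ic_i\nabla_j\phi_{\kappa_i}(x^i)=v .$$
The vector polynomial $P_v(t):=\sum_ic_i\beta_{\kappa_i}(t)\nabla_j\phi_{\kappa_i}(x^i)$ has degree at most $k$, and $P_v(0)=v$. For $l\le2k$, (2) gives
$$(0,P_v(l))=\sum_ic_i\beta_{\kappa_i}(l)\,\nabla_{A_l\cup\{j\}}\partial^{\kappa_i}u(x^i,y^0)\in W_{A_l\cup\{j\}}(y^0_{A_l},x_j).$$
So, as $v$ varies, the vectors $P_v(l)$ stay in a space of dimension $\delta_j(A_l)$.

Take a basis $v_1,\dots,v_{b_j}$ of $B_j(x_j)$ and a linear map $L:\mathbb R^{d_j}\to\mathbb R^{b_j}$ sending it to the standard basis. The polynomial
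$$\det\big(LP_{v_1}(t),\dots,LP_{v_{b_j}}(t)\big)$$
equals $1$ at $t=0$ and has degree at most $kb_j$. At $t=l$ it vanishes to order at least $b_j-\delta_j(A_l)$. Therefore $2kb_j-\sum_l\delta_j(A_l)\le kb_j$. ∎

Let $\Pi_j(x_j)$ be the orthogonal projector of $\Lambda$ onto $\Lambda_j(x_j)$, and let $\vartheta_{j,1},\dots,\vartheta_{j,b_j}$ be a smooth frame of $B_j$. For a constant $w=(\lambda,\tau)\in\Lambda\times\mathbb R^{b_j}$, define a smooth one-form on $\mathcal X_j$ by
$$\omega_j^w:=v+\sum_i\tau^i\vartheta_{j,i},$$
where $v=v(x_j)$ is the unique vector orthogonal to $B_j$ with $(\Pi_j\lambda,v)\in\Gamma_j$. This form is linear in $w$.

There are unique smooth maps $\tau_{\kappa,j}$ on $\mathcal X_T$ such that
$$d\phi_\kappa=\sum_{j\in T}\omega_j^{w_{\kappa,j}(x_T)},\qquad w_{\kappa,j}:=(\lambda_\kappa,\tau_{\kappa,j}). \tag{7}$$
For fixed $x_j$, the values of the $w_{\kappa,j}$ span $\Lambda_j(x_j)\times\mathbb R^{b_j}$, by the definition of $\Gamma_j$.

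### 3.3 Obstructions to integration

If all the forms $\omega_j^w$ were closed, their primitives would provide the desired sums. Two things prevent this: the space $\Lambda_j$ varies with $x_j$, and the two-forms $\Omega_j^w:=d\omega_j^w$ need not vanish on it. We show that both obstructions have small total rank. The derivative defining $\Omega_j^w$ is always taken with $w$ constant.

**Lemma 3.4.** *After shrinking, each map $x_j\mapsto\Pi_j(x_j)$ has constant rank $s_j$, and $\sum_{j\in T}s_j\le e(k+1)r$.*

*Proof.* Let $\eta$ range over a smooth frame of the orthogonal complement of $\Lambda_j$ in $\Lambda$. A directional derivative $\partial_\xi\Pi_j$ is symmetric and maps $\Lambda_j$ into this complement. Moreover $(\partial_\xi\Pi_j)\eta=-\Pi_j\partial_\xi\eta$. So $\partial_\xi\Pi_j=0$ exactly when $\Pi_j\partial_\xi\eta=0$ for all $\eta$.

Consequently the covectors
$$\theta_{\kappa,\eta}(x_T):=\lambda_\kappa(x_T)\cdot d\eta(x_j)\in\mathbb R^{d_j}$$
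span the annihilator of $\ker d\Pi_j(x_j)$ as $\kappa$, $\eta$ and $x_{T\setminus\{j\}}$ vary. By Lemma 2.2, after shrinking, this space has a basis of covectors $\partial^\nu\theta_{\kappa,\eta}$, where $\nu$ involves at most $\log_2n\le k$ variables of $x_{T\setminus\{j\}}$. Label each one by the groups involved in $\nu$, and fix a point $x_T$.

Suppose that $j\in C\subset T$ and that the label of $\partial^\nu\theta_{\kappa,\eta}$ is disjoint from $C$. Differentiate the identity $\eta(x_j)\cdot\partial^\nu\lambda_\kappa(x_T)=0$ in $x_C$. By (6), the covector $\partial^\nu\theta_{\kappa,\eta}$, extended by zero on $C\setminus\{j\}$, belongs to $W_C$.

So at most $\delta_j(C\setminus\{j\})$ basis covectors have a label disjoint from $C$. In view of (3), Lemma 2.3 applies with $R=r$ to the matrices $\theta\theta^\top$, where $\theta$ runs over the basis covectors. ∎

**Lemma 3.5.** *Let $\rho_j$ be the largest rank of the restriction of $\Omega_j^w(x_j)$ to $B_j(x_j)^\perp$, over $x_j\in\mathcal X_j$ and $w\in\Lambda_j(x_j)\times\mathbb R^{b_j}$. After shrinking, $\sum_{j\in T}\rho_j\le2e(k+1)r$.*

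*Proof.* Let $M_{\kappa,j}(x_T)$ be the $d_j\times d_j$ matrix of $\Omega_j^{w_{\kappa,j}(x_T)}$, composed on both sides with the orthogonal projector onto $B_j^\perp$. As $\kappa$ and $x_{T\setminus\{j\}}$ vary, these matrices span the space of restricted forms in the statement.

By Lemma 2.2, after shrinking, that space has a basis of matrices $\partial^\nu M_{\kappa,j}$, where $\nu$ involves at most $\log_2n^2\le k$ variables of $x_{T\setminus\{j\}}$. Label them as before. Fix a point $x_T$ at which every $\rho_j$ is attained. This is possible because the $j$-th condition concerns only $x_j$.

Fix $C\subset T$. Take scalars $c_{\kappa,\nu}$, indexed by the pairs that occur in one of these bases and for which $\nu$ does not involve $C$. Freeze $x_{T\setminus C}$, and define on $\mathcal X_C$
$$\phi:=\sum c_{\kappa,\nu}\partial^\nu\phi_\kappa,\qquad(\lambda,\tau_j):=\sum c_{\kappa,\nu}\partial^\nu w_{\kappa,j}\quad(j\in C).$$
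By (7), $d\phi=\sum_{j\in C}\omega_j^{(\lambda,\tau_j)}$. Write $\lambda=\sum_i\lambda^i\eta_i$ in a fixed orthonormal basis of $\Lambda$. Then $dd\phi=0$ reads
$$0=\sum_{j\in C}\Omega_j^{(\lambda,\tau_j)}+\sum_id\lambda^i\wedge\sum_{j\in C}\omega_j^{(\eta_i,0)}+\sum_{j\in C}\sum_id\tau_j^i\wedge\vartheta_{j,i}.$$

Restrict this identity to $V=\bigoplus_{j\in C}B_j^\perp$. The last term vanishes there. By (6), every $d\lambda^i$ belongs to $W_C$, so the middle term vanishes on $V\cap W_C^\perp$. This subspace has codimension at most $r$ in $V$. A bilinear form that vanishes on a subspace of codimension at most $r$ has rank at most $2r$.

The first term is block diagonal, so
$$\sum_{j\in C}\operatorname{rank}\Big(\sum c_{\kappa,\nu}\partial^\nu M_{\kappa,j}(x_T)\Big)\le2r .$$
For generic $c$, the $j$-th rank is at least the number $\rho_j(C)$ of Lemma 2.3, simultaneously for all $j\in C$. That lemma, with $R=2r$, concludes the proof. ∎

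### 3.4 Integration and main result

We remove both obstructions by adding a few features of single groups. Such a feature is itself a sum over the groups, with only one nonzero term.

**Proposition 3.6.** *After shrinking, there is a smooth map $G^T(x_T)=\sum_{j\in T}G_j(x_j)$ with at most*
$$2kr+3e(k+1)r+3\sum_{j\in T}b_j$$
*components, whose differentials span a space containing $W_T(x_T)$ at every point.*

*Proof.* Fix $j\in T$. By Lemma 3.4, the level sets of $\Pi_j$ locally form a foliation of codimension $s_j$. Along a leaf, $\omega_j^{(\lambda,\tau)}=\omega_j^{(\Pi_j\lambda,\tau)}$ and $\Pi_j\lambda$ is constant. Hence, for every $w\in\Lambda\times\mathbb R^{b_j}$, the restriction of $\Omega_j^w$ to the leaves has rank at most $\rho_j+2b_j$.

Choose $w^*$ and a point at which this restricted rank is largest, over all $w$ and all points. Shrink so that $w^*$ attains it everywhere. Let $K_j$ be the kernel of the restriction of $\Omega_j^{w^*}$ to the leaves. On each leaf, $K_j$ is the kernel of a closed two-form of constant rank, so it is involutive. Its codimension in $\mathbb R^{d_j}$ is at most $s_j+\rho_j+2b_j$.

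We claim that every $\Omega_j^w$ vanishes on $K_j\times K_j$. This is a standard fact about spaces of matrices of bounded rank [18]. Indeed, let $F$ be a complement of $K_j$ in the tangent space of the leaf, and let $\xi,\xi'\in K_j$. Consider the minor of $\Omega_j^{w^*+\epsilon w}$ whose rows are given by a basis of $F$ and $\xi$, and whose columns are given by that basis and $\xi'$. It vanishes by maximality of the rank, and it equals
$$\epsilon\,\Omega_j^w(\xi,\xi')\det\big(\Omega_j^{w^*}|_F\big)+O(\epsilon^2).$$
The determinant is nonzero, so $\Omega_j^w(\xi,\xi')=0$.

By the Frobenius theorem, there are local coordinates $(h_j,z)$ on $\mathcal X_j$ with $K_j=\ker dh_j$. All the forms $\omega_j^w$ are closed along the fibers of $h_j$. Integrating them along segments in $z$ is smooth in $h_j$ and linear in $w$. We obtain smooth maps $g_j$ with values in $\Lambda$, and $\tilde g_j$ with values in $\mathbb R^{b_j}$, such that
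$$\omega_j^{(\lambda,\tau)}-\lambda\cdot dg_j-\tau\cdot d\tilde g_j\in\operatorname{span}dh_j\qquad\text{for all }(\lambda,\tau).$$

In (7), the coefficient $\lambda_\kappa$ is the same for all $j$. Therefore $d\phi_\kappa$ lies in the span of the differentials of
$$G^T:=\Big(\sum_{j\in T}g_j,\ (\tilde g_j,h_j)_{j\in T}\Big).$$
This map has at most $2kr+\sum_{j\in T}(s_j+\rho_j+3b_j)$ components. Lemmas 3.4 and 3.5 give the stated bound. ∎

**Theorem 3.7.** *Let $u$ be smooth and satisfy (H). Every point of a dense open subset of $\mathcal X$ has a neighborhood on which $u$ has a sum decomposition (1), with smooth $f$ and $g_j$, of size at most $160\,r\log_2(2n)$.*

*Proof.* It suffices to find such a decomposition on some sub-box of an arbitrary box. Apply Proposition 3.6 to $T$ and then to $T'$, and set $G:=(x_E,G^T,G^{T'})$. Every component of $G$ is a sum of functions of single groups. Since $\nabla_Tu\in W_T$ and $\nabla_{T'}u\in W_{T'}$, the differential $du$ lies in the span of the differentials of $G$.

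Lemma 3.3 and (5) give $\sum_{j\in D'}b_j\le8kr$. By (4), $x_E$ has at most $r$ components. Since $k\ge3$, the number of components of $G$ is at most
$$r+4kr+6e(k+1)r+24kr\le51kr\le160\,r\log_2(2n).$$

Finally, shrink so that $G$ has constant rank, and keep a maximal family of components with independent differentials. Complete this family to local coordinates. The function $u$ does not depend on the added coordinates, which gives (1). ∎

For hierarchical formats, the theorem has the following consequence.

**Corollary 3.8.** *Suppose that, for every binary dimension tree with leaves $1,\dots,N$, the smooth function $u$ is computed by a network of continuous maps on that tree, with at most $r$ features at each node. Then, near every point of a dense open set, a single family of leaf maps with at most $160\,r\log_2(2r)$ components represents $u$ on all trees at once. Every internal node adds its inputs, and one function is applied at the root.*

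*Proof.* Every nonempty $\alpha\subset D$ is a node of some tree, so $\mathrm{rankf}_\alpha(u)\le r$. Apply Lemma 2.1 and Theorem 3.7 with $n=r$. ∎

## 4 Optimality

This section shows that neither the logarithm nor the dense open set can be removed from Theorem 3.7.

### 4.1 The logarithmic factor

Fix $L\ge1$. Consider the groups $x_0=y_0\in\mathbb R$ and $x_i=(y_i,z_i)$ for $1\le i\le L$, where $y_i\in\mathbb R$ and $z_i=(z_{i,\sigma})_{\sigma\subset\{1,\dots,L\}}$. Choose distinct positive integers $\gamma(i,\tau)$, indexed by $1\le i\le L$ and $\tau\subset\{i,\dots,L\}$. Define
$$\psi_{i,\sigma}(y):=y_0^{\gamma(i,\,\sigma\cap\{i,\dots,L\})}\prod_{l\in\sigma,\ l<i}y_l,\qquad v_i:=\sum_\sigma z_{i,\sigma}\psi_{i,\sigma},\qquad v:=\sum_{i=1}^Lv_i .$$
Each group has $2^L$ variables $z_{i,\sigma}$, but every earlier group merged with it halves the number of features they require.

**Proposition 4.1.** *Let $u$ be the sum of $c$ copies of $v$ in disjoint sets of groups. Every union of groups has feature-rank at most $3c\,2^L$, with polynomial features. On any box, a sum decomposition of $u$ with $C^1$ maps has size at least $cL2^L$.*

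*Proof.* Features of different copies can be concatenated, so for the first claim we take $c=1$. Let $i_1<\dots<i_s$ be the nonzero elements of $\alpha$. Keep the variables $y_l$, $l\in\alpha$, as features. These suffice for the terms $v_i$ with $i\notin\alpha$.

In $v_{i_t}$, collect the terms that have the same $\sigma':=\sigma\setminus\{i_1,\dots,i_{t-1}\}$. This writes $v_{i_t}$ as a combination of $2^{L-t+1}$ monomials $\psi_{i_t,\sigma'}$, whose coefficients are polynomials in $x_\alpha$. Keep these coefficients as features too. The total is at most $L+1+2^{L+1}\le3\cdot2^L$.

For the second claim, suppose that (1) holds on a box, and fix a point $x^*$ in it. In each copy, put
$$a_{i,\sigma}:=\frac{\partial g_i}{\partial z_{i,\sigma}}(x_i^*)\in\mathbb R^m .$$
By the chain rule,
$$\psi_{i,\sigma}(y)=a_{i,\sigma}\cdot\nabla f\Big(\sum_jg_j(x_j)\Big)\qquad\text{whenever }x_i=x_i^*. \tag{8}$$

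We claim that these $cL2^L$ vectors are linearly independent. Suppose there is a nontrivial relation. Choose a copy that occurs in it, and let $i_0$ be the smallest index occurring in that copy. Let the variables $y_0,\dots,y_{i_0-1}$ of this copy vary, and freeze all other variables at $x^*$. By (8), the same relation holds among the corresponding polynomials $\psi_{i,\sigma}$.

The $\psi_{i_0,\sigma}$ are distinct monomials in the varying variables. The terms with $i>i_0$ have different degrees in $y_0$. The terms from other copies are constant. So all coefficients with index $i_0$ in the chosen copy vanish, a contradiction. ∎

**Theorem 4.2.** *For all integers $1\le n\le r$, there is a polynomial in groups of at most $n$ variables with the following properties. Every union of groups has feature-rank at most $r$. On any box, every $C^1$ sum decomposition has size at least $\frac1{30}r\log_2(2n)$.*

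*Proof.* If $n\ge6$, choose $L\ge1$ with $3\cdot2^L\le n<6\cdot2^L$, and take $c=\lfloor r/(3\cdot2^L)\rfloor\ge r/(6\cdot2^L)$. The groups have at most $2^L+1\le n$ variables. Proposition 4.1 gives feature-ranks at most $r$ and a size of at least $rL/6$. Since $\log_2(2n)\le L+4\le5L$, the result follows.

If $n\le5$, take $u=\sum_{i=1}^rz_iy^i$ with scalar groups. A union that does not contain $y$ has at most $r$ variables. A union $\alpha$ that contains $y$ is summarized by $y$ and $\sum_{i\in\alpha}z_iy^i$, and one feature suffices when $r=1$. The monomials $y,\dots,y^r$ are independent, so the argument following (8) gives a size of at least $r$. This exceeds the stated bound. ∎

### 4.2 Singular points

At exceptional points, there is no bound in terms of $r$.

**Proposition 4.3.** *The function $u=x_1\cdots x_N$, with scalar groups, has all feature-ranks at most $1$. On a box containing the origin, every $C^1$ sum decomposition of $u$ has size at least $N$.*

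*Proof.* The product $\prod_{j\in\alpha}x_j$ is a feature for $\alpha$.

Suppose that (1) holds with $m<N$. Choose a point $x$ with nonzero coordinates at which the rank of $(g_j'(x_j))_j$ is largest. Let $B$ index a basis among these vectors, and take $i\notin B$. By maximality of the rank, $g_i'(0)=\sum_{b\in B}c_b\,g_b'(x_b)$ for some scalars $c_b$.

At the point obtained from $x$ by setting $x_i=0$, the chain rule gives $\partial_iu=\sum_bc_b\,\partial_bu$. The left side equals $\prod_{j\ne i}x_j\ne0$, while the right side is zero. This is a contradiction. ∎

## 5 Conclusion and perspectives

### 5.1 Conclusion

Although the feature-rank lacks several properties of tensor ranks, it has a structure theory of its own. Away from a closed nowhere dense set, a smooth function has small feature-ranks for all unions of groups exactly when it is locally a function of a few sums. Passing from the first description to the second multiplies the number of features by at most a constant times $\log(2n)$. This factor is needed for every $n$ and $r$.

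### 5.2 Perspectives

Our results concern exact and local representations, and they give no bound on the derivatives of the maps constructed. It remains open whether small values of the indicators $\varepsilon_r$, for all unions of groups, imply approximation by a sum decomposition with controlled regularity. Proposition 4.3 shows that such a result must account for singular points.

We have also not optimized the constants $1/30$ and $160$.

Finally, once a dictionary is chosen for each group, the feature maps in (1) form a linear space. This is the setting of the quadratic surrogates of [1, 3], and it would be useful to know when those surrogates recover a decomposition of nearly minimal size.
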